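# A CHARACTERIZATION OF W-MAPPINGS GENERATED BY PROJECTIONS AND PROXIMAL MAPPINGS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $W$-mapping of Shimoji and Takahashi replaces an infinite family of nonexpansive mappings by a single mapping. We determine exactly which mappings arise when the family consists of proximal mappings, or of projections onto closed convex sets containing the origin. The weights are bounded away from 1, and the family may act on a larger Hilbert space. The criterion is one inequality, tested against sectorial matrices, and the family can be chosen to keep all fixed points. We exhibit such a mapping on $\mathbb R^3$ that no finite combination of proximal mappings produces. For linear operators finite products suffice. As a consequence, an operator $T$ on a separable complex Hilbert space, with $I-T$ of infinite rank, is a finite product of orthogonal projections of that same space if and only if $T$ and $T^*$ have infinite-dimensional kernels and $|\langle x-Tx,x\rangle|\le\kappa(\|x\|^2-\|Tx\|^2)$ for some $\kappa>0$ and all $x$.

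**Keywords:** $W$-mapping; nonexpansive mapping; proximal mapping; equilibrium problem; product of projections

**AMS Subject Classification:** 47H09, 47H05, 47A68, 90C25

## 1. Introduction-Preliminaries

Many algorithms for equilibrium and fixed point problems handle infinitely many constraints by folding them into one mapping, the $W$-mapping. Convergence proofs use little about it beyond nonexpansiveness and its fixed point set. Our aim is to describe this mapping completely when the constraints are convex sets or convex minimization problems.

Unless stated otherwise, $H$ is a real Hilbert space. We write $F(T)$ for the fixed point set of $T$ and $P_C$ for the metric projection onto a nonempty closed convex set $C$. The proximal mappings are the mappings $(I+\partial\varphi)^{-1}$ with $\varphi$ proper, convex and lower semicontinuous. They include all $P_C$. If $P$ is a proximal mapping, then $P$ and $I-P$ are firmly nonexpansive, and $I-P$ is the gradient of a convex $C^1$ function [10].

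Let $\Phi:C\times C\to\mathbb R$ satisfy the usual conditions: $\Phi(z,z)=0$, $\Phi(z,y)+\Phi(y,z)\le0$, upper hemicontinuity in the first variable, and convexity and lower semicontinuity in the second. By [5], for $\lambda>0$ and $x\in H$ there is a unique $z=S_\lambda x\in C$ with

$$\lambda\Phi(z,y)+\langle y-z,z-x\rangle\ge0,\qquad y\in C. \tag{1.1}$$

The fixed points of the resolvent $S_\lambda$ are the solutions of the equilibrium problem for $\Phi$.

Given nonexpansive mappings $T_1,T_2,\dots$ and weights $0<\gamma_k\le b<1$, put

$$U_{n,n+1}=I,\qquad U_{n,k}=\gamma_kT_kU_{n,k+1}+(1-\gamma_k)I,\qquad W_n=U_{n,1}. \tag{1.2}$$

Shimoji and Takahashi [15] proved that if the $T_k$ have a common fixed point, then $W=\lim_nW_n$ exists pointwise and $F(W)=\bigcap_kF(T_k)$. Park [13] studied a viscosity scheme built around the composition $W_nP_C(I-sB)S_\lambda$. There $B$ is $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive, that is,

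$$\langle Bx-By,x-y\rangle\ge-u\|Bx-By\|^2+v\|x-y\|^2 .$$

We ask the converse question: which mappings are of the form $W$? Two cases will be treated together.

- In the **projection case**, the *generators* are the projections onto closed convex sets containing $0$. This is the convex feasibility problem, with a solution moved to the origin.
- In the **proximal case**, the *generators* are all proximal mappings. No common fixed point is assumed.

Let $\emptyset\ne D\subset H$. We call $T:D\to H$ **representable** if there are a Hilbert space $\mathcal H\supset H$, generators $T_k$ on $\mathcal H$ and weights $0<\gamma_k\le b<1$ such that $W_nx\to Tx$ for every $x\in D$.

A single proximal mapping is characterized by cyclic monotonicity (Moreau [10], Rockafellar [14]). Azagra, Le Gruyer and Mudarra [3] wrote every Lipschitz mapping as a partial gradient of a smooth convex function on a larger space. Goujon [8] and Murari, Furuya and Schönlieb [11] recently showed that compositions of simple nonexpansive layers, in higher dimension, approximate all nonexpansive mappings between Euclidean spaces on compact sets. These results do not decide exact representability, which fails for some firmly nonexpansive mappings.

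In the linear theory, Kuo and Wu [9] characterized the matrices that are products of orthogonal projections. Oikhberg [12] did so for operators of norm less than one on a separable Hilbert space. The numerical range of such a product lies in a Stolz angle [7, 4]. We know of no earlier characterization that covers norm one in infinite dimensions, which is the case in which alternating projections converge slowly.

Theorem 2.1 characterizes representable mappings in both cases. Theorem 2.4 shows that the infinite nesting in (1.2) cannot be avoided. Theorems 2.5 and 2.6 settle the linear problem without the restriction $\|T\|<1$. The nonlinear representations are existence results, and we do not claim an efficient way to compute the generators.

To state the criterion, define a **test** on $D$ to be a list of distinct points $x_1,\dots,x_m\in D$ together with a real $m\times m$ matrix $L$. For mappings $f,g$ from $D$ into one Hilbert space, put

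$$[f,g]=\sum_{i,j}L_{ij}\langle f(x_i),g(x_j)\rangle .$$

The test, or its matrix, is **admissible** if $L_{ij}\le0$ for $i\neq j$ and

- all row sums are nonnegative, in the projection case;
- all row sums and all column sums vanish, in the proximal case.

For $0<\theta<\pi/2$, it is **$\theta$-sectorial** if $|\operatorname{Im}w^*Lw|\le\tan\theta\,\operatorname{Re}w^*Lw$ for all $w\in\mathbb C^m$.

In the proximal case, $[\cdot,\cdot]$ is the Dirichlet form of a stationary Markov chain, and sectoriality is the sector condition of probability theory [18]. Such sign conditions on multipliers go back to Willems and Brockett [19]. The use of interpolation and Gram matrix duality below follows the pattern of performance estimation [17].

We need five lemmas.

**Lemma 1.1.** *For a $\theta$-sectorial test, $[f,f]\ge0$ and*

$$|[f,g]-[g,f]|\le2\tan\theta\,[f,f]^{1/2}[g,g]^{1/2}, \tag{1.3}$$

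$$2\cos\theta\,[f,g]\le[f,f]+[g,g]. \tag{1.4}$$

*Moreover, $[Qf,Qf]\le\|Q\|^2[f,f]$ for every bounded linear $Q$.*

**Proof.** For real-valued $f,g$, take $w_j=f(x_j)+ig(x_j)$. This gives $[f,f]\ge0$ and
$$|[f,g]-[g,f]|\le\tan\theta\,([f,f]+[g,g]).$$
Summing over coordinates extends both to vector values. Replacing $(f,g)$ by $(sf,g/s)$ and optimizing in $s$ gives (1.3).

Next put $p=(f+g)/\sqrt2$, $q=(g-f)/\sqrt2$, $a=[p,p]$ and $a'=[q,q]$. By (1.3) and the Cauchy–Schwarz inequality,
$$2[f,g]=a-a'+[p,q]-[q,p]\le a-a'+2\tan\theta\sqrt{aa'}\le\frac{a+a'}{\cos\theta}.$$
Since $a+a'=[f,f]+[g,g]$, we obtain (1.4). Finally, $\|Q\|^2[f,f]-[Qf,Qf]=[Gf,Gf]$, where $G=(\|Q\|^2I-Q^*Q)^{1/2}$. ∎

**Lemma 1.2.** *Let $z,d:D\to\mathcal H$. There is a generator $P$ with $P(z(x)+d(x))=z(x)$ for all $x\in D$ if and only if $[d,z]\ge0$ for every admissible test.*

**Proof.** Writing $z_i=z(x_i)$ and $d_i=d(x_i)$, we have
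$$[d,z]=\sum_{i\ne j}|L_{ij}|\langle d_i,z_i-z_j\rangle+\sum_i\Big(\sum_jL_{ij}\Big)\langle d_i,z_i\rangle .$$

In the projection case the condition therefore says that $\langle d(x),z(x)-z(y)\rangle\ge0$ and $\langle d(x),z(x)\rangle\ge0$ for all $x,y\in D$. This is necessary by the variational characterization of $P_C$. It is sufficient with $C=\overline{\rm co}\,(z(D)\cup\{0\})$.

In the proximal case, $d_i\in\partial\varphi(z_i)$ gives
$$[d,z]\ge\sum_{i\ne j}|L_{ij}|\,(\varphi(z_i)-\varphi(z_j))=0.$$
Conversely, take for $L$ the identity minus a cyclic permutation matrix. This shows that $\{(z(x),d(x)):x\in D\}$ is cyclically monotone. By Rockafellar's theorem [14], it lies in the graph of $\partial\varphi$ for a proper convex lower semicontinuous $\varphi$. ∎

The next lemma removes the restriction to sectorial tests, at the price of an auxiliary mapping.

**Lemma 1.3.** *Let $T:D\to H$, $R=I-T$ and $c>0$. Suppose that $[R,I]\ge c[R,R]$ for every admissible $\theta$-sectorial test. Then there are a Hilbert space $K$, a skew-adjoint operator $J$ on $K$ with $\|J\|\le\cot\theta$, and a mapping $\delta:D\to K$ vanishing on $F(T)$, such that*

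$$[R,I]-c[R,R]-[(I+J)\delta,\delta]\ge0 \tag{1.5}$$

*for every admissible test, sectorial or not.*

**Proof.** Fix $x_0\in D$, chosen in $F(T)$ if that set is nonempty. Let $E\subset D$ be finite with $x_0\in E$. For a matrix $L$ indexed by $E$ and a Hermitian positive semidefinite matrix $G$, put
$$q(L)=[R,I]-c[R,R],\qquad h(L,G)=\operatorname{Re}\Big((1+i\cot\theta)\sum_{j,k}L_{jk}G_{jk}\Big).$$
The numerical range of a real matrix is symmetric about the real axis. Hence $\inf_Gh(L,G)$ equals $0$ if $L$ is $\theta$-sectorial, and $-\infty$ otherwise.

The admissible matrices of trace at most 1 form a compact convex set $\Sigma$. The function $h-q$ is continuous and affine in each variable. By the minimax theorem [16],
$$\inf_G\max_{L\in\Sigma}\big(h(L,G)-q(L)\big)=\sup_{L\in\Sigma}\inf_G\big(h(L,G)-q(L)\big)\le0 .$$
By homogeneity, for each $\varepsilon\in(0,1)$ there is $G$ with
$$h(L,G)\le q(L)+\varepsilon\operatorname{tr}L$$
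for all admissible $L$ indexed by $E$.

We now bound $G$ independently of $E$. In the projection case, the one-point test at $x$ gives
$$G(x,x)\le\langle Rx,x\rangle-c\|Rx\|^2+\varepsilon.$$
In the proximal case, write $G$ as a Gram matrix and subtract the vector attached to $x_0$ from all the vectors. This does not change $h(L,G)$ for admissible $L$. The symmetric two-point test at $x,x_0$ then gives
$$G(x,x)\le\langle Rx-Rx_0,x-x_0\rangle-c\|Rx-Rx_0\|^2+2\varepsilon .$$
In both cases the bound is at most $2\varepsilon$ on $F(T)$. Also $|G(x,y)|^2\le G(x,x)G(y,y)$.

Extend each $G$ by zero to $D\times D$. By Tychonoff's theorem, the net indexed by $(E,\varepsilon)$ has a pointwise cluster point $G$. It is a positive semidefinite kernel, it vanishes on $F(T)\times F(T)$, and $h(L,G)\le q(L)$ for every admissible test.

Write $G(x,y)=(\delta x,\delta y)$ in a complex Hilbert space whose inner product is linear in the first variable. Let $K$ be the underlying real space, and let $J$ be multiplication by $i\cot\theta$. Then $h(L,G)=[(I+J)\delta,\delta]$. ∎

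The following lemma is the main construction. It holds over the real or the complex scalars. We identify $H$ with the first summand of
$$\mathcal H=H\oplus\ell_2(H)\oplus\ell_2(K).$$

**Lemma 1.4.** *Let $R:D\to H$ and $\delta:D\to K$, and let $J$ be skew-adjoint on $K$ with $\|J\|\le\nu$. Let $c,\rho>0$ and $0<\gamma\le1$. Let $\beta_k\in\mathbb R$ and $r_k\ge0$ be finite or infinite sequences such that $t_k=\beta_k-\gamma\beta_{k+1}$ satisfies*

$$|r_k^2-t_k(c-\beta_k)|\le\gamma r_kr_{k+1},\qquad(\rho^2-t_k)^2+\nu^2t_k^2\le\gamma^2\rho^4 . \tag{1.6}$$

*Then $t_k\ge0$, and there are linear isometries $Q_k:H\to\ell_2(H)$ and $O_k:K\to\ell_2(K)$ such that the mappings*
$$e_k=(\beta_kR,\ r_kQ_kR,\ \rho O_k\delta):D\to\mathcal H$$
*satisfy, for all $x,y\in D$,*

$$\langle e_k(x)-\gamma e_{k+1}(x),\,y-e_k(y)\rangle=t_k\big(\langle Rx,y\rangle-c\langle Rx,Ry\rangle-\langle(I+J)\delta x,\delta y\rangle\big). \tag{1.7}$$

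**Proof.** The second inequality in (1.6) gives $t_k\ge0$. Since $J$ is skew-adjoint, it also shows that
$$V_k=\gamma^{-1}\big(I-\rho^{-2}t_k(I+J)\big)$$
has norm at most 1. Let $E_k:K\to\ell_2(K)$ be the $k$th coordinate embedding, and define
$$O_1=E_1,\qquad O_{k+1}=O_kV_k+E_{k+1}(I-V_k^*V_k)^{1/2}.$$
By induction, $O_k$ is an isometry into the first $k$ coordinates, and $O_k^*O_{k+1}=V_k$.

By the first inequality in (1.6), there is $\sigma_k\in[-1,1]$ with
$$r_k^2-\gamma r_kr_{k+1}\sigma_k=t_k(c-\beta_k).$$
The same construction gives isometries $Q_k$ with $Q_k^*Q_{k+1}=\sigma_kI$. The three summands of $\mathcal H$ contribute to the left side of (1.7) the terms
$$t_k\langle Rx,y-\beta_kRy\rangle,\qquad-t_k(c-\beta_k)\langle Rx,Ry\rangle,\qquad-t_k\langle(I+J)\delta x,\delta y\rangle .$$
Their sum is the right side. ∎

The last lemma supplies the parameters. Its circular arc is a discrete version of Alexander's method of making a contraction continuous [1].

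**Lemma 1.5.** *Let $\frac12<c'<c$, $\rho>0$, $\nu\ge0$ and $0\le\beta_*<1$. Let $a\in\mathbb R$ be such that*
$$r(\beta)=\big(\beta(2c'-\beta)+a\big)^{1/2}$$
*is defined and positive on $[\beta_*,1]$. Put*
$$\beta_k=1-(k-1)\frac{1-\beta_*}{N},\qquad r_k=r(\beta_k),\qquad1\le k\le N+1 .$$
*If $N$ is large enough, then both inequalities in (1.6) hold strictly for $\gamma=1$ and $1\le k\le N$.*

**Proof.** Here $t_k=t=(1-\beta_*)/N$. Since $rr'=c'-\beta$, we have, uniformly in $k$,
$$r_k(r_k-r_{k+1})=t(c'-\beta_k)+O(t^2).$$
Therefore
$$r_k^2-t(c-\beta_k)=r_kr_{k+1}-t(c-c')+O(t^2),$$
which lies in $(0,r_kr_{k+1})$ for small $t$. Also $(\rho^2-t)^2+\nu^2t^2=\rho^4-2\rho^2t+O(t^2)<\rho^4$ for small $t$. ∎

## 2. Main results

**Theorem 2.1.** *Let $D$ be a nonempty subset of a real Hilbert space $H$, let $T:D\to H$, and put $R=I-T$. In the projection case, and likewise in the proximal case, the following are equivalent.*

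*(i) $T$ is representable.*

*(ii) There is $\theta\in(0,\pi/2)$ such that every admissible $\theta$-sectorial test on $D$ satisfies*

$$[R,R]\le2\cos^2\theta\,[R,I]. \tag{2.1}$$

*(iii) There are a Hilbert space $\mathcal H\supset H$ and $\gamma_0\in(0,1)$ with the following property. For each $\gamma\in(\gamma_0,1)$ there are generators $T_k$ on $\mathcal H$ whose $W$-mapping with constant weights $\gamma$ exists on all of $\mathcal H$, maps $H$ into $H$, and equals $T$ on $D$. Moreover,*
$$F(T)=D\cap\bigcap_{k=1}^\infty F(T_k).$$

*If the weights in (i) are at most $b$, then (ii) holds with $\cos^2\theta=b$.*

In the proximal case the criterion lies between two classical ones. The inequality $[R,R]\le2[R,I]$ for all *symmetric* admissible tests says that $T$ is nonexpansive. The inequality $[R,R]\le[R,I]$ for *all* admissible tests says, by Lemma 1.2, that $T$ extends to one proximal mapping.

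**Proof.** Clearly (iii) implies (i).

First we show that (i) implies (ii). Let $\cos^2\theta=b$, and fix an admissible $\theta$-sectorial test and an integer $n$. Put $e_k=I-T_kU_{n,k+1}$ for $k\le n$, and $e_{n+1}=0$. Then $U_{n,k}=I-\gamma_ke_k$, so $T_k$ maps $x-\gamma_{k+1}e_{k+1}(x)$ to $x-e_k(x)$. Lemma 1.2 gives
$$[e_k-\gamma_{k+1}e_{k+1},\,I-e_k]\ge0 .$$
Multiply by $w_k=\gamma_1\cdots\gamma_k$, sum over $k\le n$, and put $g_k=\sqrt{w_k}\,e_k$. The terms containing $I$ telescope. Using (1.4) and $\sqrt{\gamma_{k+1}}\le\cos\theta$, we obtain
$$
\begin{aligned}
\gamma_1[e_1,I]&\ge\sum_{k=1}^n\big([g_k,g_k]-\sqrt{\gamma_{k+1}}\,[g_{k+1},g_k]\big)\\
&\ge\frac12\sum_{k=1}^n\big([g_k,g_k]-[g_{k+1},g_{k+1}]\big)=\frac{\gamma_1}2[e_1,e_1].
\end{aligned}
$$
Since $I-W_n=\gamma_1e_1$ and $\gamma_1\le b$, it follows that
$$[I-W_n,I-W_n]\le2b\,[I-W_n,I].$$
Letting $n\to\infty$ gives (2.1).

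Next we show that (ii) implies (iii). Put $c=1/(2\cos^2\theta)>\frac12$ and $\nu=\cot\theta$, and take $K,J,\delta$ from Lemma 1.3. Fix $c'\in(\frac12,c)$. Choose $\beta_*>0$ so small that $\beta_*<\min\{c',1\}$ and $c'\beta_*<2c'-1$. Set
$$a=-c'\beta_*,\qquad\rho^2=\beta_*/2.$$
The concave function $\beta(2c'-\beta)+a$ is positive at $\beta_*$ and at $1$, so Lemma 1.5 applies. Fix $N$, $\beta_k$ and $r_k$ as in that lemma, and continue the sequences by $\beta_k=\beta_*$ and $r_k=r(\beta_*)$ for $k>N$. Finally, replace $\beta_1=1$ by $\beta_1=\gamma^{-2}$, leaving $r_1$ unchanged.

We claim that (1.6) holds for every $k$ when $\gamma<1$ is close enough to 1. For $k\le N$ this follows from the strict inequalities by continuity. For $k>N$ we have
$$t_k=(1-\gamma)\beta_*=2(1-\gamma)\rho^2,\qquad r_k^2=\beta_*(c'-\beta_*).$$
Since $c>c'$, we get $r_k^2-t_k(c-\beta_*)\le\gamma r_k^2$, and the left side is positive for $\gamma$ near 1. The second inequality in (1.6) becomes $4\nu^2(1-\gamma)\le3\gamma-1$, which also holds for $\gamma$ near 1. This proves the claim.

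Take the mappings $e_k$ of Lemma 1.4. By (1.7) and (1.5),
$$[e_k-\gamma e_{k+1},\,I-e_k]\ge0$$
for every admissible test. Lemma 1.2 therefore provides generators $T_2,T_3,\dots$ on $\mathcal H$ with

$$T_{k+1}\big(x-\gamma e_{k+1}(x)\big)=x-e_k(x),\qquad x\in D,\ k\ge1. \tag{2.2}$$

Let $T_1=P_H$, which is a generator in both cases.

Fix $x\in D$, and put $u_1=Tx$ and $u_{k+1}=x-\gamma e_k(x)$ for $k\ge1$. Then
$$u_k=\gamma T_ku_{k+1}+(1-\gamma)x,\qquad k\ge1 .$$
For $k\ge2$ this follows from (2.2). For $k=1$ it holds because $\gamma^2\beta_1=1$. Each mapping $y\mapsto\gamma T_ky+(1-\gamma)x$ is $\gamma$-Lipschitzian, and $\{u_k\}$ is bounded. Hence
$$\|W_nx-Tx\|\le\gamma^n\|x-u_{n+1}\|\to0 .$$

Since $\{u_{k+1}\}$ and $\{T_ku_{k+1}\}$ are bounded, $\sup_k\|T_ky-y\|<\infty$ for every $y\in\mathcal H$. The estimate
$$\|W_{n+1}y-W_ny\|\le\gamma^{n+1}\|T_{n+1}y-y\|$$
now shows that $W$ exists on $\mathcal H$. It maps $H$ into $H$ because $T_1=P_H$.

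If $x\in F(T)$, then $Rx=0$ and $\delta x=0$. All $e_k(x)$ vanish, so (2.2) shows that every $T_k$ fixes $x$. Conversely, a common fixed point of the $T_k$ lying in $D$ is fixed by $W$, and hence by $T$. This completes the proof. ∎

**Remark 2.2.** (a) By (iii), a representable mapping on any subset of $H$ extends to a representable self-mapping of $H$.

(b) The weight and the angle determine each other up to a square, if $T$ may be relaxed. Weights at most $b$ give the angle $\arccos\sqrt b$. Conversely, suppose that $[R,I]\ge c[R,R]$ for some $c>0$ and all admissible $\theta$-sectorial tests. Then $I-\gamma^2cR$ is representable with constant weights $\gamma$ whenever $\cos\theta\le\gamma<1$. Indeed, (1.6) holds with
$$\beta_k=c,\qquad r_k=0,\qquad\nu=\cot\theta,\qquad\rho^2=(1-\gamma)c/\sin^2\theta,$$
and the rest of the proof is unchanged.

We now apply the criterion to the other mappings in the scheme of [13].

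**Corollary 2.3.** *In the proximal case, the following mappings are representable.*

*(a) The resolvent $S_\lambda$, provided that for some $\theta\in(0,\pi/2)$,*

$$\sum_{i,j}L_{ij}\Phi(z_i,z_j)\ge0 \tag{2.3}$$

*for all admissible $\theta$-sectorial $L$ and all $z_i\in C$. This holds for $\Phi(z,y)=\langle Bz,y-z\rangle$ when $B$ is $\mu$-Lipschitzian and relaxed $(u,v)$-cocoercive with $v>u\mu^2$.*

*(b) Every contraction, and in particular $P_C(I-sB)$ for such $B$ and $0<s<2(v-u\mu^2)/\mu^2$.*

For symmetric $L$, condition (2.3) is just the monotonicity of $\Phi$.

**Proof.** (a) Let $R=I-S_\lambda$ and $z_i=S_\lambda x_i$. By (1.1), $\langle Rx_i,z_j-z_i\rangle\le\lambda\Phi(z_i,z_j)$. Thus (2.3) gives $[R,S_\lambda]\ge0$, that is, $[R,I]\ge[R,R]$. So (2.1) holds with the angle $\min\{\theta,\pi/4\}$.

For admissible tests in the proximal case,

$$[f,g]+[g,f]=\sum_{i\ne j}|L_{ij}|\,\langle f(x_i)-f(x_j),g(x_i)-g(x_j)\rangle . \tag{2.4}$$

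If $\Phi(z,y)=\langle Bz,y-z\rangle$, regard $z_i$ as the value of a mapping $z$ at $x_i$. The sum in (2.3) is then $[Bz,z]$. By (2.4) and (1.3), it is at least $(v-u\mu^2-\mu\tan\theta)[z,z]$, which is nonnegative for small $\theta$.

(b) If $T$ has Lipschitz constant $\alpha<1$, then (2.4) and (1.3) give
$$2[R,I]-[R,R]=[I,I]-[T,T]+[I,T]-[T,I]\ge(1-\alpha^2-2\tan\theta)[I,I].$$
Since $[R,R]\le4[I,I]$, inequality (2.1) follows for small $\theta$. Finally, the square of the Lipschitz constant of $P_C(I-sB)$ is at most $1-2s(v-u\mu^2)+s^2\mu^2<1$. ∎

The next theorem shows that the limit in (1.2) creates new mappings. The obstruction is related to Asplund's monotone operators with no cyclically monotone part [2].

**Theorem 2.4.** *There is a mapping $T:\mathbb R^3\to\mathbb R^3$ that is representable in the projection case and has the following property. For no Hilbert space $\mathcal H\supset\mathbb R^3$ is $T$ the restriction of a mapping obtained from proximal mappings on $\mathcal H$ by finitely many compositions and convex combinations. In particular, $T$ is not the restriction of any $W_n$ generated by proximal mappings.*

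**Proof.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Let
$$C=\{(w,h):|w|\le h\},\qquad B(w,h)=(iw,0).$$
Let $R=S_1$ be the resolvent of $\Phi(z,y)=\langle Bz,y-z\rangle$ on $C$, and put $T=I-R$.

First we show that $T$ is representable. By (1.1), the vector $n(x)=x-Rx-BRx$ is normal to the cone $C$ at $Rx$. Hence $\langle Rx,n(x)\rangle=0$ and $\langle Ry,n(x)\rangle\le0$ for all $x,y$. It follows that $[R,n]\ge0$ for every admissible test. Since $B$ is skew-adjoint of norm 1, Lemma 1.1 gives $|[R,BR]|\le\tan\theta\,[R,R]$ for $\theta$-sectorial tests. Therefore
$$[R,I]\ge(1-\tan\theta)[R,R],$$
and (2.1) holds with $\tan\theta=\frac14$.

For real $\alpha$, put
$$p_\alpha=((1+i)e^{i\alpha},1),\qquad q_\alpha=((2+i)e^{i\alpha},0),$$
and let $E$ be the set of all these points. The vector $q_\alpha-p_\alpha=(e^{i\alpha},-1)$ is normal to $C$ at $(e^{i\alpha},1)$. Consequently $Rp_\alpha=Rq_\alpha=(e^{i\alpha},1)$. Thus $T$ preserves each distance $\|q_\alpha-p_\alpha\|$, while $I-T$ is not constant on $E$.

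It is therefore enough to prove that every finite combination $S$ of proximal mappings has the following property.

$(*)$ If $a\in\mathcal H$ and $\|S(a+q_\alpha)-S(a+p_\alpha)\|=\|q_\alpha-p_\alpha\|$ for all $\alpha$, then $I-S$ is constant on $a+E$.

Suppose first that $S$ is a proximal mapping, and write $I-S=\nabla\psi$. Firm nonexpansiveness gives $\nabla\psi(a+p_\alpha)=\nabla\psi(a+q_\alpha)$. Let $\Omega_\alpha(w,h)=(e^{i\alpha}w,h)$, and define on $\mathbb R^3$
$$\bar\psi(x)=\frac1{2\pi}\int_0^{2\pi}\psi(a+\Omega_\alpha x)\,d\alpha .$$
Then $\nabla\bar\psi(p_0)=\nabla\bar\psi(q_0)$. By rotation invariance, the $\mathbb C$-component of this vector is a real multiple of both $1+i$ and $2+i$, so it is zero. Hence $\nabla\bar\psi$ is constant on $E$. Since $\nabla\psi$ is firmly nonexpansive, for $x,y\in E$ we get
$$0=\langle\nabla\bar\psi(x)-\nabla\bar\psi(y),x-y\rangle\ge\frac1{2\pi}\int_0^{2\pi}\|\nabla\psi(a+\Omega_\alpha x)-\nabla\psi(a+\Omega_\alpha y)\|^2\,d\alpha .$$
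The integrand is continuous, so it vanishes at $\alpha=0$. This proves $(*)$ for $S$.

Now let $S_1,S_2$ be nonexpansive mappings with property $(*)$. If a proper convex combination of them preserves the distances in $(*)$, then both do. Both are then translations on $a+E$, and so is the combination. If $S_2S_1$ preserves the distances, then $S_1$ does, so it translates $a+E$ onto some $a'+E$. Property $(*)$ for $S_2$ at $a'$ shows that $S_2S_1$ is a translation on $a+E$. Induction completes the proof. ∎

For linear operators the infinite nesting is unnecessary, and the criterion takes a simple form. When $\|T\|\le1$, we write $\Delta=(I-T^*T)^{1/2}$, so that $\|\Delta x\|^2=\|x\|^2-\|Tx\|^2$.

**Theorem 2.5.** *Let $T$ be a bounded linear operator on a nonzero real or complex Hilbert space $H$. The following are equivalent.*

*(a) $\|T\|\le1$, and there is $\kappa\ge1$ such that*

$$|\langle x-Tx,y\rangle|\le\kappa\|\Delta x\|\,\|\Delta y\|,\qquad x,y\in H. \tag{2.5}$$

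*(b) $T$ is the restriction of a finite product of orthogonal projections on a Hilbert space containing $H$.*

*If $H$ is separable, the orthogonal complement of $H$ in (b) can be taken separable and infinite-dimensional. If $H$ is real, (a) is also equivalent to representability of $T$ in either of the two cases.*

**Proof.** Put $R=I-T$. Inequality (2.5) says that $R=\Delta X\Delta$ for some $X$ with $\|X\|\le\kappa$.

Assume (b), with the product $P_n\cdots P_1$. Put $d_k(x)=(I-P_k)P_{k-1}\cdots P_1x$. Then
$$\sum_kd_k(x)=Rx,\qquad\sum_k\|d_k(x)\|^2=\|x\|^2-\|Tx\|^2.$$
Also, $d_k(x)$ is orthogonal to $P_k\cdots P_1y=y-\sum_{j\le k}d_j(y)$. Hence
$$\langle Rx,y\rangle=\sum_{j\le k}\langle d_k(x),d_j(y)\rangle,$$
and (2.5) follows with $\kappa=n$.

Now assume (a). The construction of Theorem 2.1 needs a nonzero component in $\ell_2(K)$ at every step, and there the infinite tail supplied it. Here two preliminary projections will do so.

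Put $Y=I-\frac14\Delta^2$, $T'=TY^{-1}$ and $R'=I-T'$. Then $R'=\Delta X'\Delta$ with $X'=(X-\frac14I)Y^{-1}$. Moreover,
$$I-T'^*T'=Y^{-1}\big(\tfrac12\Delta^2+\tfrac1{16}\Delta^4\big)Y^{-1}\ge\tfrac12\Delta^2,\qquad R'^*R'\le\|X'\|^2\Delta^2 .$$
The self-adjoint part of $R'-cR'^*R'$ equals
$$\tfrac12(I-T'^*T')-(c-\tfrac12)R'^*R'.$$
Fix $c>\frac12$ so close to $\frac12$ that this operator is at least $\frac18\Delta^2$, and let $\Gamma$ be its positive square root. Then $\Delta=X''\Gamma$ for some bounded $X''$. With the skew-adjoint operator $J=\frac12X''^*(X'-X'^*)X''$, we obtain

$$R'-cR'^*R'=\Gamma(I+J)\Gamma . \tag{2.6}$$

Both $R'^*R'$ and $\Gamma^2$ are bounded above by multiples of $\Delta^2$, and $Y\Delta^2Y\le Y\Delta^2$. So we can fix $\rho>0$ such that
$$G=\tfrac14Y\Delta^2-\rho^2Y(R'^*R'+\Gamma^2)Y\ge0 .$$

Apply Lemma 1.5 with $\beta_*=0$, $a=\rho^2$, $\nu=\|J\|$ and any $c'\in(\frac12,c)$. Then apply Lemma 1.4 with $\gamma=1$, $D=K=H$, $\delta=\Gamma$ and $R'$ in place of $R$. The resulting $e_k$ are linear. By (2.6), the right side of (1.7) vanishes identically. Thus, for $k\le N$, the orthogonal projection onto the closure of the range of $I-e_k$ sends $(I-e_{k+1})x$ to $(I-e_k)x$.

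Put $Z=(I-e_{N+1})Y$, that is,
$$Zx=(Yx,\,-\rho Q_{N+1}R'Yx,\,-\rho O_{N+1}\Gamma Yx).$$
Direct computation gives $\langle x-Zx,Zy\rangle=\langle Gx,y\rangle$ for $x,y\in H$. Therefore, in $\mathcal H\oplus H$, the projection onto the closure of $\{(Zy,G^{1/2}y):y\in H\}$ sends $(x,0)$ to $(Zx,G^{1/2}x)$. Projecting onto $\mathcal H$ gives $Zx$. The $N$ projections above then give $(I-e_1)Yx$. A last projection onto $H$ gives $(I-R')Yx=Tx$. This proves (b), and the assertion about the complement is clear from the construction.

Finally, let $H$ be real. If (a) holds, then for every $\theta$-sectorial test, Lemma 1.1 gives $[R,R]\le\kappa^2[\Delta,\Delta]$ and
$$2[R,I]-[R,R]=[\Delta,\Delta]+[X\Delta,\Delta]-[\Delta,X\Delta]\ge(1-2\kappa\tan\theta)[\Delta,\Delta].$$
So (2.1) holds for small $\theta$, in both cases.

Conversely, representability in either case implies (2.1) in the proximal case. The symmetric two-point test at $x,0$ gives
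$$\|x\|^2-\|Tx\|^2\ge2\sin^2\theta\,\langle Rx,x\rangle\ge0 .$$
Next let $x,y$ be linearly independent. Use the points $x,y,-x,-y$ and the matrix
$$L=2I-(1+\tau)\Pi-(1-\tau)\Pi^{\mathsf T},$$
where $\Pi$ is the cyclic shift and $\tau=\min\{1,\tan\theta\}$. This matrix is admissible, and it is normal with eigenvalues $0,4,2\pm2i\tau$. So it is $\theta$-sectorial. The inequality $[R,I]\ge0$, used also with $x$ and $y$ interchanged, gives
$$\tau\,|\langle Rx,y\rangle-\langle Ry,x\rangle|\le\langle Rx,x\rangle+\langle Ry,y\rangle .$$
For dependent $x,y$ the left side is zero. Replacing $(x,y)$ by $(sx,y/s)$ bounds the skew part of $R$ as in (2.5). The Cauchy–Schwarz inequality bounds the symmetric part. This completes the proof. ∎

For example, let $U$ be the bilateral shift on $\ell_2(\mathbb Z)$. The mapping $\frac12(I+U)$ is firmly nonexpansive. It violates (2.5), because $|1-e^{i\omega}|$ is not $O(|1-e^{i\omega}|^2)$ as $\omega\to0$. Hence it is not representable.

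Our last theorem involves no enlargement of the space. If $I-T$ has finite rank, the factorization problem reduces to the matrix problem of [9], so we consider the remaining case. The condition on the kernels also occurs for products of idempotents [6].

**Theorem 2.6.** *Let $T$ be a bounded linear operator on a separable real or complex Hilbert space $H$, and suppose that $I-T$ has infinite rank. Then $T$ is a finite product of orthogonal projections on $H$ if and only if $\ker T$ and $\ker T^*$ are infinite-dimensional and condition (a) of Theorem 2.5 holds. For complex $H$, condition (a) is equivalent to*

$$|\langle x-Tx,x\rangle|\le\kappa(\|x\|^2-\|Tx\|^2)\quad\text{for some }\kappa>0\text{ and all }x\in H .$$

**Proof.** The last assertion follows by polarization and rescaling.

Suppose that $T=P_n\cdots P_1$. Theorem 2.5 gives (a). Since $I-T$ has infinite rank, some factor has an infinite-dimensional kernel. Let $P_k$ be the first one. The product $P_{k-1}\cdots P_1$ is the identity on a subspace of finite codimension. This subspace meets $\ker P_k$ in an infinite-dimensional subspace of $\ker T$. The same argument applies to $T^*$.

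Conversely, assume the conditions. Choosing orthonormal vectors alternately from the two kernels, we find mutually orthogonal infinite-dimensional closed subspaces $M\subset\ker T$ and $M'\subset\ker T^*$. Let $V:M\to M'$ be unitary, and put $H_0=M^\perp$. For an integer $n\ge2$ and $\eta=\cos^n(\pi/2n)$, define on $H_0$
$$\widetilde T=P_{H_0}T+\eta^{-1}VP_MT .$$
The two summands have orthogonal ranges, because the range of $T$ is orthogonal to $M'$.

By (2.5), $\|x-Tx\|\le\kappa\|\Delta x\|$. For $x,y\in H_0$, it follows that
$$\|P_MTx\|=\|P_M(x-Tx)\|\le\kappa\|\Delta x\|,\qquad\|P_{M'}y\|=\|P_{M'}(y-Ty)\|\le\kappa\|\Delta y\| .$$
Since $\eta\to1$ as $n\to\infty$, we can fix $n$ so that
$$\|x\|^2-\|\widetilde Tx\|^2=\|\Delta x\|^2-(\eta^{-2}-1)\|P_MTx\|^2\ge\tfrac12\|\Delta x\|^2,\qquad x\in H_0 .$$
Also, for $x,y\in H_0$,
$$|\langle x-\widetilde Tx,y\rangle|\le|\langle x-Tx,y\rangle|+\eta^{-1}\|P_MTx\|\,\|P_{M'}y\|\le(\kappa+\eta^{-1}\kappa^2)\|\Delta x\|\,\|\Delta y\| .$$
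Hence $\widetilde T$ satisfies condition (a) on $H_0$. By Theorem 2.5, with the complement identified with $M$, some finite product $\Pi_1$ of orthogonal projections on $H$ agrees with $\widetilde T$ on $H_0$.

Let $\Pi_2$ be the product, taken in the order $j=1,\dots,n$, of the projections onto the subspaces
$$(H_0\ominus M')\oplus\Big\{\cos\frac{j\pi}{2n}\,Vm+\sin\frac{j\pi}{2n}\,m:\ m\in M\Big\}.$$
For $h\in H_0\ominus M'$ and $m\in M$, it sends $h+Vm$ to $h+\eta m$. Therefore $\Pi_2\widetilde Tx=Tx$ for $x\in H_0$. Since $T$ vanishes on $M$, we conclude that $T=\Pi_2\Pi_1P_{H_0}$. This completes the proof. ∎

## REFERENCES

[1] R. Alexander, Lipschitzian mappings and total mean curvature of polyhedral surfaces. I, Trans. Amer. Math. Soc. 288 (1985) 661–678.

[2] E. Asplund, A monotone convergence theorem for sequences of nonlinear mappings, Proc. Sympos. Pure Math. 18, Part 1 (1970) 1–9.

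[3] D. Azagra, E. Le Gruyer, C. Mudarra, Kirszbraun's theorem via an explicit formula, arXiv:1810.10288.

[4] C. Badea, D. Seifert, Ritt operators and convergence in the method of alternating projections, J. Approx. Theory 205 (2016) 133–148.

[5] P.L. Combettes, S.A. Hirstoaga, Equilibrium programming in Hilbert spaces, J. Nonlinear Convex Anal. 6 (2005) 117–136.

[6] R.J.H. Dawlings, The idempotent generated subsemigroup of the semigroup of continuous endomorphisms of a separable Hilbert space, Proc. Roy. Soc. Edinburgh Sect. A 94 (1983) 351–360.

[7] B. Delyon, F. Delyon, Generalization of von Neumann's spectral sets and integral representation of operators, Bull. Soc. Math. France 127 (1999) 25–41.

[8] A. Goujon, Universality of certifiably 1-Lipschitz ReLU networks, arXiv:2611.37762.

[9] K.H. Kuo, P.Y. Wu, Factorization of matrices into partial isometries, Proc. Amer. Math. Soc. 105 (1989) 263–272.

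[10] J.-J. Moreau, Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93 (1965) 273–299.

[11] D. Murari, T. Furuya, C.-B. Schönlieb, Universal approximation by 1-Lipschitz networks: the vector-valued case, arXiv:2612.03560.

[12] T. Oikhberg, Products of orthogonal projections, Proc. Amer. Math. Soc. 127 (1999) 3659–3669.

[13] J.S. Park, A general iterative algorithm for equilibrium problems and fixed point problems in Hilbert spaces, J. Fixed Point Theory 2016, 2016:1.

[14] R.T. Rockafellar, Characterization of the subdifferentials of convex functions, Pacific J. Math. 17 (1966) 497–510.

[15] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, Taiwanese J. Math. 5 (2001) 387–404.

[16] M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171–176.

[17] A.B. Taylor, J.M. Hendrickx, F. Glineur, Exact worst-case performance of first-order methods for composite convex optimization, SIAM J. Optim. 27 (2017) 1283–1313.

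[18] S.R.S. Varadhan, Self diffusion of a tagged particle in equilibrium for asymmetric mean zero random walk with simple exclusion, Ann. Inst. H. Poincaré Probab. Statist. 31 (1995) 273–285.

[19] J.C. Willems, R.W. Brockett, Some new rearrangement inequalities having application in stability analysis, IEEE Trans. Automat. Control 13 (1968) 539–549.
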